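# Sharp nonergodic constants for a prediction-correction framework, with applications to first-order methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex optimization; prediction-correction framework; nonergodic rate; worst-case analysis

**Abstract.** Bai and Rao proved that the squared residual of their prediction-correction framework is $O(1/N)$ after $N$ steps. We determine the best constant in this estimate. Fix a constraint matrix $A\in\mathbb R^{m\times n}$ with $2\le \operatorname{rank}A\le n-2$, and fix parameters that satisfy their convergence condition or a slightly weaker one. Over all convex programs with a saddle point, the worst normalized squared residual is then asymptotic to $1/(e\kappa N)$, where $\kappa$ is given by an explicit eigenvalue problem. The gain over the usual constant is at least $e$ and can be arbitrarily large. We also extend the finite-horizon bound of Gu–Yang and Lieder to under-relaxed iterations, for all $N$ above an explicit threshold, and show that it is attained.

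## 1. Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1}$$

where $\theta:\mathbb R^n\to\mathbb R$ is convex, $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $f$ be the sum of $\theta$ and the indicator function of $\mathcal X$. We always assume that $f(x)-\langle\lambda,Ax-b\rangle$ has a saddle point $w^*=(x^*;\lambda^*)$.

### 1.1. Related work

Given $\rho,\beta,\eta>0$, $\alpha\in\mathbb R$ and a nonsingular matrix $M$, the generalized prediction-correction framework (GPC) of Bai and Rao [1] updates $w^k=(x^k;\lambda^k)$ by

$$\begin{cases}\tilde x^k=\arg\min_x\{f(x)+\frac\rho2\|x-x^k-A^\top\lambda^k/\rho\|^2\},\\ \tilde\lambda^k=\lambda^k-\beta[A\tilde x^k-b+\alpha A(\tilde x^k-x^k)],\\ w^{k+1}=w^k-\eta M(w^k-\tilde w^k).\end{cases}\tag{2}$$

It builds on [2, 11] and contains the Chambolle–Pock method [3] for (1). The convergence condition in [1] asks that $H$ and $G$ be symmetric positive definite, where

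$$Q=\begin{bmatrix}\rho I&A^\top\\ \alpha A&\frac1\beta I\end{bmatrix},\qquad H=QM^{-1},\qquad G=Q^\top+Q-\eta M^\top HM.\tag{3}$$

Under this condition, [1, Theorem 3.1] gives convergence, an ergodic rate and a nonergodic rate. To describe the last one, fix $A$ and the parameters of (2), and set

$$W_N=\sup\frac{\|w^N-w^{N+1}\|_H^2}{\|w^0-w^*\|_H^2}=\eta^2\sup\frac{\|M(w^N-\tilde w^N)\|_H^2}{\|w^0-w^*\|_H^2}.\tag{4}$$

The supremum runs over all $(\theta,\mathcal X,b)$, all saddle points $w^*$ and all $w^0\ne w^*$. The nonergodic rate, whose proof goes back to He and Yuan [10], reads

$$W_N\le\frac1{c(N+1)},\qquad c=\min_{v\ne0}\frac{\|v\|_\Gamma^2}{\|v\|_H^2},\qquad\Gamma=\frac1\eta M^{-\top}GM^{-1}.\tag{5}$$

The closest earlier refinements come from performance estimation [6]. Gu and Yang [7] found the exact rate of the proximal point method, which corresponds to $c=1$. Lieder [12, Theorem 4.9] treated averaged iterations with averaging parameter at least $1/2$, which corresponds to $c\le1$. In that range their results give

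$$W_N\le\frac{N^N}{c(N+1)^{N+1}}\sim\frac1{ecN}.\tag{6}$$

They do not cover the under-relaxed case $c>1$. They also use neither the structure of (1) nor any information on $M$ beyond the number $c$.

Davis and Yin [5] obtained $o(1/N)$ for each fixed instance, but that estimate is not uniform. Chen et al. [4] gave horizon-dependent lower bounds for ADMM, and Liu and Hu [13] studied sharp objective bounds for Douglas–Rachford splitting. Faster orders are available if the iteration is modified by momentum or anchoring [14, 16]. Here (2) is left unchanged.

### 1.2. Motivations and contributions

The number $c$ tends to zero when $G$ approaches a singular matrix. This happens at the large stepsizes recommended in [2, 8, 9], so (5) and (6) say little about them. We therefore ask: *what is the true nonergodic constant of GPC for a given constraint matrix and a given correction matrix?* Our answers hold under (3), and under its mild extension (7) below.

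- **The exact asymptotic constant.** We define a number $\kappa\ge c$ and prove $\limsup NW_N\le1/(e\kappa)$. If $2\le\operatorname{rank}A\le n-2$, then
$$\lim_{N\to\infty}NW_N=\frac1{e\kappa}.$$
The matching examples use the given matrix $A$, in the given dimension.

- **An exact finite-horizon bound under under-relaxation.** We prove (6) for every $c>1$ once $N+1\ge1000c$. The proof applies to all averaged operators on a Hilbert space. The bound is attained within GPC, and a threshold proportional to $c$ is necessary.

- **Consequences for known methods.** For the linearized augmented Lagrangian method with dual stepsize $\gamma\in(0,2)$, and under the rank condition, the limit equals $\gamma/e$ throughout the stepsize region of [2, 9]. The constant $1/c$ is unbounded on that region.

To our knowledge the first two results are new.

### 1.3. Notations

We write $\langle v,w\rangle_H=v^\top Hw$ and $\|v\|_H^2=\langle v,v\rangle_H$. The blocks of $v\in\mathbb R^{n+m}$ are $v_x$ and $v_\lambda$, and $J=\operatorname{diag}(I_n,-I_m)$. For complex vectors, $\dagger$ is the conjugate transpose and $\|w\|_H^2=w^\dagger Hw$. The map $w^k\mapsto w^{k+1}$ is denoted by $T$, and $v^k=w^k-w^{k+1}$. The fixed points of $T$ are exactly the saddle points.

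## 2. Variational reformulation

Put $C=[(1+\alpha)A,\ \frac1\beta I]$. From now on we assume that, for some $Y\in\mathbb R^{m\times(n+m)}$, the matrices

$$H=\left(Q+\begin{bmatrix}A^\top Y\\0\end{bmatrix}\right)M^{-1},\qquad G=Q^\top+Q+C^\top Y+Y^\top C-\eta M^\top HM\tag{7}$$

are symmetric positive definite. The choice $Y=0$ is (3). The matrix $Y$ only changes the multiplier that the analysis attaches to $\tilde x^k$. We define $W_N$, $\Gamma$ and $c$ by (4) and (5) with these matrices, and set

$$K=\frac1\eta\left(I+\begin{bmatrix}0\\Y\end{bmatrix}\right)M^{-1}.$$

**Lemma 2.1.** *Let $w,v\in\mathbb R^{n+m}$ and $\hat w=(\hat x;\hat\lambda)=w-Kv$. Then $v=w-Tw$ if and only if*

$$Hv=\eta\begin{pmatrix}\xi-A^\top\hat\lambda\\A\hat x-b\end{pmatrix}\quad\text{for some }\xi\in\partial f(\hat x).\tag{8}$$

*In that case $\hat x$ is the primal predictor. Moreover,*

$$2\langle v,Kv\rangle_H=\|v\|_H^2+\|v\|_\Gamma^2\quad\text{for all }v,\tag{9}$$

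*and any two points $w,w'$, with their associated quantities in (8), satisfy*

$$\|w-w'\|_H^2-\|Tw-Tw'\|_H^2=\|v-v'\|_\Gamma^2+2\eta\langle\xi-\xi',\hat x-\hat x'\rangle\ge\|v-v'\|_\Gamma^2.\tag{10}$$

**Proof.** Let $d=M^{-1}v/\eta$ and $\tilde w=w-d$, so that $\hat w=(\tilde x;\tilde\lambda-Yd)$. The first two lines of (2) are equivalent to $Qd=(\xi-A^\top\tilde\lambda;\,A\tilde x-b)$ with $\xi\in\partial f(\tilde x)$. Since $Hv/\eta=Qd+(A^\top Yd;0)$, this is (8).

Next, $Ad_x+(Qd)_\lambda=Cd$ gives $\langle v,Kv\rangle_H=\eta(d^\top Qd+\langle Cd,Yd\rangle)$, which is (9).

Finally, (8) gives $\langle v-v',\hat w-\hat w'\rangle_H=\eta\langle\xi-\xi',\hat x-\hat x'\rangle\ge0$. Expanding the left side of (10) and using (9) finishes the proof. ■

By (8), $v^k$ measures the violation of the optimality conditions at $\hat w^k$. By (10), the sequences $\|w^k-w^*\|_H$ and $\|w^k-w^{k+j}\|_H$ are nonincreasing in $k$, and (5) holds.

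## 3. Sharp nonergodic rates

We will see that a slowly converging orbit locally resembles a sum of uniform rotations, and that only certain planes can carry such a rotation. Define

$$\mathcal E=\{v\mid Av_x=0,\ (Hv)_\lambda\in\operatorname{ran}A\},\qquad\chi(p,p')=\langle p,Jp\rangle_H+\langle p',Jp'\rangle_H.$$

Call an $H$-orthonormal pair $p,p'\in\mathcal E$ *balanced* if $\chi(p,p')=0$, and put

$$\kappa=\min\left\{\tfrac12\big(\|p\|_\Gamma^2+\|p'\|_\Gamma^2\big)\ \middle|\ (p,p')\text{ balanced}\right\}\ge c.\tag{11}$$

If there is no balanced pair, set $\kappa=\infty$.

The first lemma combines the classical description of screw lines [15] with a symmetry that will come from convexity.

**Lemma 3.1.** *Let $X:[0,\infty)\to\mathbb R^{n+m}$ be a nonconstant $C^1$ curve with $X'(t)\in\mathcal E$. Suppose that $\langle X(s),X(t)\rangle_H$ depends only on $t-s$, and that*

$$\langle X'(s),JX(t)\rangle_H=\langle X'(t),JX(s)\rangle_H\qquad(s,t\ge0).\tag{12}$$

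*Then $X$ is smooth, $P=\|X\|_H^2$ and $u=\|X'\|_H^2$ are constant, $\kappa<\infty$, and*

$$\lim_{t\to\infty}\frac1t\int_0^t\|X'\|_\Gamma^2\ge\kappa u,\qquad\lim_{t\to\infty}\frac1t\int_0^t\|X''\|_\Gamma^2\ge\frac{\kappa u^2}P.$$

**Proof.** The shifts $X(t)\mapsto X(t+h)$ extend to a continuous semigroup of linear $H$-isometries of the span of the curve. Its generator is skew-adjoint, so

$$X(t)=X_0+\sum_ja_j\big(\cos(\omega_jt)\,p_j+\sin(\omega_jt)\,p_j'\big).$$

Here the sum is finite and nonempty, $a_j>0$, and the $\omega_j>0$ are distinct. The vectors $p_j,p_j'$ are $H$-orthonormal and $H$-orthogonal to $X_0$. They lie in $\mathcal E$, because $X'(t)$ does for all $t$.

Put $t=s+h$ in (12) and average over $s\in[0,\infty)$. The difference of the two sides becomes

$$\sum_j\omega_ja_j^2\,\chi(p_j,p_j')\sin(\omega_jh)=0\qquad(h\ge0).$$

Hence every pair $(p_j,p_j')$ is balanced. The two limits are therefore at least $\kappa\sum\omega_j^2a_j^2=\kappa u$ and $\kappa\sum\omega_j^4a_j^2$. Since $\sum a_j^2\le P$, the Cauchy–Schwarz inequality gives $\sum\omega_j^4a_j^2\ge u^2/P$. ■

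**Lemma 3.2.** *We have $\limsup_{N\to\infty}NW_N\le1/(e\kappa)$.*

**Proof.** Let $R=\|w^0-w^*\|_H$. Replace $f(x)$ by $R^{-2}[f(x^*+Rx)-R\langle A^\top\lambda^*,x\rangle]$ and $w^k$ by $(w^k-w^*)/R$. We may thus assume $b=0$, $w^*=0$, $\|w^0\|_H=1$ and $0\in\partial f(0)$.

Suppose the claim fails. Then there are $\kappa'\in(0,\kappa)$, $\delta>0$ and a sequence of instances with $N\to\infty$ such that $\varepsilon=\|v^N\|_H$ satisfies

$$\kappa'N\varepsilon^2\ge1/e+7\delta.$$

By (5), $\varepsilon\to0$. All limits below are taken along subsequences.

*Step 1: choice of a starting index.* Define

$$P_i=\|w^i\|_H^2,\qquad u_i=\frac{\|v^i\|_H^2}{\varepsilon^2},\qquad\Psi_i=\varepsilon\sum_{j\ge1}e^{-j\varepsilon}\|w^i-w^{i+j}\|_H^2.$$

These sequences are nonincreasing, with $P_i\le1$, $\Psi_i\le4$, and $u_i\ge1$ for $i\le N$. Let $\psi(u)=(\log u)/u$ on $[1,e]$ and $\psi(u)=1/e$ for $u\ge e$. This function is $C^1$ and nondecreasing, and

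$$u\psi(u)+u^2\psi'(u)\ge1\qquad(u\ge1).\tag{13}$$

For $0\le i\le N$ put

$$\Lambda_i=P_i\psi(u_i)+\delta\,(P_i-1/u_i+\Psi_i).$$

Each of the four terms is nonincreasing, and $\Lambda_0-\Lambda_i\le1/e+6\delta$. Let $k$ minimize $\Lambda_i+\kappa'\varepsilon^2i$ over $0\le i\le N$. Then

$$\Lambda_k-\Lambda_{k+j}\le\kappa'\varepsilon^2j\qquad(0\le j\le N-k).\tag{14}$$

Comparison with $i=0$ gives $\kappa'\varepsilon^2k\le1/e+6\delta$. Hence $\kappa'\varepsilon^2(N-k)\ge\delta$, and $(N-k)\varepsilon\to\infty$.

Since $P_k-P_{k+1}\ge c\varepsilon^2u_k$, the case $j=1$ of (14) gives $u_k\le\kappa'/(c\delta)$. It follows that, whenever $j\varepsilon$ stays bounded,

$$P_k-P_{k+j}=O(\varepsilon),\qquad u_k-u_{k+j}=O(\varepsilon),\qquad\Psi_k-\Psi_{k+j}=O(\varepsilon).\tag{15}$$

We may assume $P_k\to P$ and $u_k\to u\ge1$.

*Step 2: the limit curve.* Let $X_\varepsilon$ and $Z_\varepsilon$ be piecewise linear, with $X_\varepsilon(j\varepsilon)=w^{k+j}$ and $Z_\varepsilon(j\varepsilon)=-v^{k+j}/\varepsilon$. Both are uniformly bounded, and (10) gives

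$$\int_0^{j\varepsilon}\|X_\varepsilon'\|_\Gamma^2\le\frac{P_k-P_{k+j}}\varepsilon,\qquad\int_0^{j\varepsilon}\|Z_\varepsilon'\|_\Gamma^2\le\frac{u_k-u_{k+j}}\varepsilon.\tag{16}$$

By (15), the two families are bounded in the Sobolev space $W^{1,2}$ on bounded intervals. So they converge weakly there, and locally uniformly, to curves $X$ and $Z$. On $(j\varepsilon,(j+1)\varepsilon)$ we have $X_\varepsilon'=Z_\varepsilon(j\varepsilon)$, whence $X'=Z$. Also $\|X\|_H^2\equiv P$ and $\|X'\|_H^2\equiv u$.

By (14) and the mean value theorem, for some $\bar u\in[u_{k+j},u_k]$,

$$\psi(u_k)(P_k-P_{k+j})+P_{k+j}\psi'(\bar u)(u_k-u_{k+j})\le\kappa'\varepsilon^2j.$$

Take $j=\lceil t/\varepsilon\rceil$ and divide by $\varepsilon$. Then (16) and weak lower semicontinuity yield

$$\psi(u)\int_0^t\|X'\|_\Gamma^2+P\psi'(u)\int_0^t\|X''\|_\Gamma^2\le\kappa't\qquad(t\ge0).\tag{17}$$

*Step 3: the hypotheses of Lemma 3.1.* By (15), the integral $\int_0^\infty e^{-h}\|X(t)-X(t+h)\|_H^2\,dh$ does not depend on $t$. Its integrand is continuous and nonincreasing in $t$, so it does not depend on $t$ either. As $\|X\|_H$ is constant, $\langle X(s),X(t)\rangle_H$ depends only on $t-s$.

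For $i\ge k$ we have $v^i=O(\varepsilon)$ and $\hat w^i-w^i=O(\varepsilon)$. By (8), $\eta A\hat x^i=(Hv^i)_\lambda$. Therefore $AX_x\equiv0$ and $(HX')_\lambda\in\operatorname{ran}A$, so $X'(t)\in\mathcal E$.

It remains to prove (12). Since $0$ minimizes $f$,

$$\langle\xi^i,\hat x^j-\hat x^i\rangle\le f(\hat x^j)-f(\hat x^i)\le f(\hat x^j)-f(0)\le\langle\xi^j,\hat x^j\rangle.\tag{18}$$

By (8), $\eta\langle\xi^i,\hat x^j\rangle=\langle(Hv^i)_x,\hat x^j\rangle+\langle(Hv^j)_\lambda,\hat\lambda^i\rangle$. For $i=k+\lfloor s/\varepsilon\rfloor$ and $j=k+\lfloor t/\varepsilon\rfloor$, the quantity $-\eta\langle\xi^i,\hat x^j\rangle/\varepsilon$ thus tends to

$$B(s,t)=\langle(HX'(s))_x,X_x(t)\rangle+\langle(HX'(t))_\lambda,X_\lambda(s)\rangle.$$

Now $B(s,t)+B(t,s)=(\partial_s+\partial_t)\langle X(s),X(t)\rangle_H=0$, while (18) gives $B(s,t)\ge B(s,s)+B(t,t)=0$. Hence $B\equiv0$. The equality $B(s,t)=B(t,s)$ is exactly (12).

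Divide (17) by $t$ and let $t\to\infty$. Lemma 3.1 and (13) give $\kappa'\ge\kappa\,(u\psi(u)+u^2\psi'(u))\ge\kappa$, a contradiction. ■

**Lemma 3.3.** *If $2\le\operatorname{rank}A\le n-2$, then $\kappa<\infty$ and $\liminf_{N\to\infty}NW_N\ge1/(e\kappa)$. It suffices to use $\theta=0$, $b=0$ and subspaces $\mathcal X$ of dimension at most two.*

**Proof.** *Step 1: sign changes of $\chi$.* The form $\langle v,Jv\rangle_H$ equals $\|v\|_H^2$ on $\{v\in\mathcal E\mid A^\top v_\lambda=0\}$, and it equals $-\|v\|_H^2$ on $\{v\in\mathcal E\mid v_x=0\}$. These subspaces have dimensions at least $n-\operatorname{rank}A$ and $\operatorname{rank}A$. So $\chi$ takes the values $\pm2$ on the compact connected manifold of $H$-orthonormal pairs in $\mathcal E$. Consequently (11) has a minimizer $(p_*,p_*')$.

Every local maximum of $\chi$ is global. Indeed, at a critical pair the plane is invariant under the self-adjoint operator that represents the form on $\mathcal E$. If an eigenvalue outside the plane exceeded one inside, a small rotation would increase $\chi$. The same argument applies to minima. Hence $\chi$ takes both signs in every neighborhood of $(p_*,p_*')$.

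*Step 2: exact rotating orbits.* For $z\in\mathbb C$ and $w\in\mathbb C^{n+m}$, put $\hat w=w-zKw$ and $\xi=\frac z\eta(Hw)_x+A^\top\hat\lambda$. We solve

$$\eta A\hat x=z(Hw)_\lambda,\qquad\hat x^\top\xi=0,\qquad\hat x^\dagger\xi=0.\tag{19}$$

On the complex subspace $\{w\mid(Hw)_\lambda\in\operatorname{ran}A\}$, the linear map $w\mapsto\eta A\hat x-z(Hw)_\lambda$ takes values in $\operatorname{ran}A$. At $z=0$ its kernel is the complexification $\mathcal E_{\mathbb C}$. It is then also onto, because every $x$ can be completed to a vector $w$ with $(Hw)_\lambda=0$. For small $z$ there is therefore a linear map $R_z$ from $\mathcal E_{\mathbb C}$ into its kernel, smooth in $z$, with $R_0=I$.

For an $H$-orthonormal pair $(p,p')$ in $\mathcal E$, real $\omega,\sigma$ and complex $\nu$, take

$$z=\omega(\sigma+\mathrm i),\qquad w=R_z\big(p+\mathrm ip'+\nu(p-\mathrm ip')\big).$$

The first equation of (19) holds. It implies $\eta\hat x^\top\xi=z\,\hat w^\top Hw$ and $\eta\hat x^\dagger\xi=\omega\Phi$, where

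$$\Phi=(\sigma+\mathrm i)\,\hat x^\dagger(Hw)_x+(\sigma-\mathrm i)\,(Hw)_\lambda^\dagger\hat\lambda.$$

At $\omega=0$ we have $\hat w^\top Hw=4\nu$ and $\operatorname{Re}\Phi=2\sigma(1+|\nu|^2)$. If also $\nu=\sigma=0$, then $\operatorname{Im}\Phi=\chi(p,p')$.

By the implicit function theorem, the equations $\hat w^\top Hw=0$ and $\operatorname{Re}\Phi=0$ determine $(\nu,\sigma)$ as a continuous function of $(\omega,p,p')$ near $(0,p_*,p_*')$. This function vanishes at $\omega=0$. Choose a path of pairs, as close to $(p_*,p_*')$ as we wish, with opposite signs of $\chi$ at its ends. For all small $\omega>0$, $\operatorname{Im}\Phi$ vanishes somewhere on this path. Letting the paths shrink, we obtain solutions $(z,w)$ of (19) for all small $\omega>0$, with

$$|z|/\omega\to1,\qquad w\to p_*+\mathrm ip_*'\qquad(\omega\to0).$$

*Step 3: their residuals.* Let $\theta=0$, $b=0$ and $\mathcal X=\operatorname{span}\{\operatorname{Re}\hat x,\operatorname{Im}\hat x\}$. The origin is a saddle point, and (19) shows that $\operatorname{Re}\xi,\operatorname{Im}\xi\in\mathcal X^\perp$. By Lemma 2.1, the real and imaginary parts of $(1-z)^kw$ are orbits of GPC. Apply (10) to each of them with $w'=0$, and add:

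$$|1-z|^2=1-\kappa_\omega|z|^2,\qquad\kappa_\omega=\|w\|_\Gamma^2/\|w\|_H^2\to\kappa.$$

Their squared residuals at step $N$ add up to $|z|^2|1-z|^{2N}\|w\|_H^2$. Thus $W_N\ge|z|^2(1-\kappa_\omega|z|^2)^N$. The choice $\omega=(\kappa N)^{-1/2}$ completes the proof. ■

We turn to finite horizons. The case $c\le1$ of the next lemma is due to [7, 12]. For $c>1$, the new step is to compare each of the last iterates with the iterates one revolution earlier.

**Lemma 3.4.** *Let $c>0$, and let $T$ be a map on a real Hilbert space with $T0=0$ and*

$$\|Tw-Tw'\|^2\le\|w-w'\|^2-c\|(w-Tw)-(w'-Tw')\|^2\quad\text{for all }w,w'.$$

*Let $w^{k+1}=Tw^k$ and $N\ge1$. If $c\le1$ or $N+1\ge1000c$, then*

$$\|w^N-w^{N+1}\|^2\le\frac{N^N}{c(N+1)^{N+1}}\|w^0\|^2.$$

**Proof.** *Step 1: an identity.* Set

$$\tau=1+c,\qquad s=\frac1{c(N+1)},\qquad q=1-cs,\qquad\Delta(w,v)=2\langle w,v\rangle-\tau\|v\|^2.$$

By assumption, $\Delta$ is nonnegative on differences of points of the graph of $I-T$. With $a^k=v^k-v^{k+1}$, define

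$$P_k=\|w^k\|^2,\quad S_k=\|v^k\|^2,\quad h_k=\Delta(w^k,v^k)\ge0,\quad g_k=\Delta(v^k,a^k)\ge0,$$

$$r^k=a^k+s(w^k-\tau v^k)=w^{k+2}-(2-\tau s)w^{k+1}+qw^k.$$

Direct expansion gives

$$P_{k+1}=P_k-cS_k-h_k,\qquad S_{k+1}=S_k-c\|a^k\|^2-g_k,$$

$$\|w^k-\tau v^k\|^2=P_k-\tau h_k,\qquad2\langle w^k-\tau v^k,a^k\rangle=h_k-h_{k+1}-2S_k+g_k.$$

Insert these into $c\|r^k\|^2$ and write $U_k=S_k-sP_k$. We get

$$U_{k+1}+csh_{k+1}=q(U_k+\tau sh_k-g_k)-c\|r^k\|^2,\qquad P_{k+1}=qP_k-cU_k-h_k.$$

Now sum the increments of $q^{N-k}[k(U_k+csh_k)+NsP_k]$, using $Ncs=q$. The result is

$$N(sq^NP_0-S_N)=qh_N+\sum_{k=0}^{N-1}q^{N-k}\Big[s(N-k-c)h_k+(k+1)\Big(g_k+\frac cq\|r^k\|^2\Big)\Big].\tag{20}$$

We must show that the right side is nonnegative. This is clear if $c\le1$. Assume from now on that $c>1$ and $N+1\ge1000c$, so that $c^2s\le10^{-3}$. Only the terms $h_k$ with $N-c<k<N$ have negative coefficients.

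*Step 2: one revolution.* The polynomial $t^2-(2-\tau s)t+q$ has a root $\zeta=\sqrt q\,e^{\mathrm i\varphi}$ with $\varphi\in(0,\pi/2)$ and

$$(\operatorname{Im}\zeta)^2=s(1-\tau^2s/4)\in[0.999s,\,s].$$

Hence $0.999\le\varphi/\sqrt s\le1.001$. The integer $\ell=\lceil2\pi/\varphi\rceil$ satisfies $6.27\le\ell\sqrt s\le6.33$, and so

$$\ell\ge190c,\qquad c\ell s\le0.205.$$

The argument of $\zeta^\ell$ lies in $[0,\varphi)$. Thus $\zeta^\ell=\mu_1+\mu_2\zeta$ with $\mu_1,\mu_2\ge0$. Projecting onto the direction $e^{\mathrm i\varphi/2}$ gives

$$\mu_1+\mu_2\le\frac{q^{(\ell-1)/2}}{\cos(\varphi/2)}\le e^{-(\ell-2)cs/2}.$$

Using $1-e^{-y}\ge y(1-y/2)$, we find $\mu_0:=1-\mu_1-\mu_2\ge0.46\,c\ell s$.

Let $N-c<k<N$ and $j=k-\ell$. The bounds above ensure $j\ge0$. Division of $t^\ell$ by $(t-\zeta)(t-\bar\zeta)$ shows that

$$w^k-\mu_1w^j-\mu_2w^{j+1}=\sum_{i=1}^{\ell-1}\frac{\operatorname{Im}\zeta^i}{\operatorname{Im}\zeta}\,r^{k-1-i}.$$

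Moreover,

$$\sum_{i=0}^{\ell-1}\sin^2(i\varphi)=\frac\ell2-\frac{\sin(\ell\varphi)\cos((\ell-1)\varphi)}{2\sin\varphi}\le\frac\ell2.$$

The Cauchy–Schwarz inequality therefore yields

$$\|w^k-\mu_1w^j-\mu_2w^{j+1}\|^2\le\frac{0.51\,\ell}s\sum_{i=j}^{k-2}\|r^i\|^2.\tag{21}$$

Put $y=(w^k,v^k)$, $y_0=0$, $y_1=(w^j,v^j)$ and $y_2=(w^{j+1},v^{j+1})$. We use the variance identity for quadratic forms, familiar from proofs of Kirszbraun's theorem:

$$\sum_i\mu_i\Delta(y-y_i)=\Delta\Big(y-\sum_i\mu_iy_i\Big)+\sum_{i<i'}\mu_i\mu_{i'}\Delta(y_i-y_{i'}).$$

Its left side is at least $\mu_0h_k$. Since $\Delta(w,v)\le\|w\|^2/\tau\le\|w\|^2/c$, inequality (21) gives

$$h_k\le h_{k-\ell}+h_{k-\ell+1}+\frac{g_{k-\ell}}{\mu_0}+\frac{1.2}{c^2s^2}\sum_{i=k-\ell}^{k-2}\|r^i\|^2.\tag{22}$$

*Step 3: absorption.* The negative coefficient of $h_k$ in (20) has absolute value at most $s(k+c-N)$. These numbers are at most $cs$, and their sum is at most $c^2s/2$. Substitute (22) into all the negative terms.

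Every index $i$ that arises satisfies $cs(N-i)\le cs(\ell+c)\le0.21$. Hence $q^{N-i}\ge0.79$ and $i+1\ge0.79/(cs)$. The terms $h_i$ that arise also have $N-i\ge\ell$. The coefficients compare as follows.

| Term | Total amount subtracted | Coefficient in (20) |
|---|---|---|
| $h_i$ | at most $2cs$ | at least $0.79s(\ell-c)>2cs$ |
| $g_i$ | at most $cs/\mu_0<1$ | at least $0.62/(cs)>1$ |
| $\lVert r^i\rVert^2$ | at most $0.6/s$ | at least $0.62/s$ |

So the right side of (20) is nonnegative, and $S_N\le sq^NP_0$. ■

We can now state the main result. Part (i) carries the first two assertions of [1, Theorem 3.1] over to (7) by the standard argument. Parts (ii) and (iii) sharpen the third assertion.

**Theorem 3.1.** *Suppose that the matrices in (7) are symmetric positive definite.*

(i) *On every instance with a saddle point, $w^k$ converges to a saddle point. For $\bar x^N=\frac1{N+1}\sum_{k=0}^N\tilde x^k$ and all $\lambda\in\mathbb R^m$,*

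$$\theta(\bar x^N)-\theta(x^*)-\langle\lambda,A\bar x^N-b\rangle\le\frac{\|w^0-(x^*;\lambda)\|_H^2}{2\eta(N+1)}.$$

(ii) *With $\kappa$ as in (11), $\limsup NW_N\le1/(e\kappa)$. If $2\le\operatorname{rank}A\le n-2$, then*

$$\lim_{N\to\infty}NW_N=\frac1{e\kappa}.$$

(iii) *If $N\ge1$, and $c\le1$ or $N+1\ge1000c$, then*

$$W_N\le\frac{N^N}{c(N+1)^{N+1}}.$$

**Proof.** By (10), the orbit is bounded and $v^k\to0$. Any cluster point is thus fixed by $T$. The distance to it is nonincreasing, so the whole orbit converges.

For $w=(x^*;\lambda)$, convexity, (8) and (9) give

$$2\eta\big[f(\tilde x^k)-f(x^*)-\langle\lambda,A\tilde x^k-b\rangle\big]\le2\langle v^k,\hat w^k-w\rangle_H\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2.$$

Summation and Jensen's inequality prove (i). Part (ii) is Lemmas 3.2 and 3.3. Part (iii) follows from (10) and Lemma 3.4, applied in the $H$-norm with origin $w^*$. ■

**Remark 3.1.** Two comments concern part (ii).

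(i) Under the rank condition, $\kappa$ can be computed by maximizing a concave function of one variable. Let $\sigma_1(t)\le\sigma_2(t)$ be the two smallest eigenvalues, relative to $H$, of the form $\|v\|_\Gamma^2+t\langle v,Jv\rangle_H$ on $\mathcal E$. Then

$$\kappa=\max_{t\in\mathbb R}\frac{\sigma_1(t)+\sigma_2(t)}2.$$

Indeed, by Ky Fan's principle $\sigma_1+\sigma_2$ is the minimum of $\|p\|_\Gamma^2+\|p'\|_\Gamma^2+t\chi(p,p')$ over orthonormal pairs. It is at most $2\kappa$ and tends to $-\infty$ as $|t|\to\infty$. At a maximizer $t$, the one-sided derivatives show that there are minimizing planes with $\chi\ge0$ and with $\chi\le0$. The minimizing planes form a single point or a real Grassmannian. This set is connected, so one of them is balanced.

(ii) Under the rank condition, no admissible fixed correction matrix improves the uniform order $1/N$. This is consistent with [5], since the examples of Lemma 3.3 depend on $N$.

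## 4. Applications to first-order methods

### 4.1. Application to linearized and double-proximal ALM

The double-proximal augmented Lagrangian method [2] can be written as

$$\begin{cases}x^{k+1}=\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|x-x^k\|^2\},\\ \lambda^{k+1}=\lambda^k-\beta[\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)].\end{cases}\tag{23}$$

In terms of the multiplier $\lambda^k+\beta(Ax^k-b)$, this is the linearized ALM of [9] with proximal matrix $\rho I-\beta A^\top A$. It is GPC with

$$\eta=1,\qquad\alpha=\frac\gamma2,\qquad M=\begin{bmatrix}I&0\\-(1-\alpha\gamma)\beta A&\gamma I\end{bmatrix}.$$

We take $Y=0$.

**Proposition 4.1.** *Let $\gamma\in(0,2)$, $\rho>\frac{2+\gamma}4\beta\|A\|^2$ and $2\le\operatorname{rank}A\le n-2$. Then (23) satisfies $\lim NW_N=\gamma/e$.*

**Proof.** The matrices $H$ and $G$ are symmetric, with lower right blocks $\frac1{\gamma\beta}I$ and $\frac{2-\gamma}\beta I$. The corresponding Schur complements are $\rho I-\frac\gamma2\beta A^\top A$ and $\rho I-\frac{2+\gamma}4\beta A^\top A$. Both are positive definite.

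For $v\in\mathcal E$, put $a=\rho\|v_x\|^2$ and $a'=\|v_\lambda\|^2/(\gamma\beta)$. Then

$$\|v\|_H^2=a+a',\qquad\langle v,Jv\rangle_H=a-a',\qquad\|v\|_\Gamma^2=a+\frac{2-\gamma}\gamma a'.$$

Over a balanced pair, the values of $a$ add up to $1$, and so do those of $a'$. Hence $\kappa=\frac12\big(1+\frac{2-\gamma}\gamma\big)=1/\gamma$, and Theorem 3.1(ii) applies. ■

Here $c\le(2-\gamma)/\gamma$, and $c\to0$ as $\rho$ decreases to its lower limit. So (5) and (6) blow up at both boundaries, whereas the true asymptotic constant stays below $2/e$.

The case $\gamma=1$ is the Chambolle–Pock method. Its constant is $1/e$ on the whole enlarged range $\rho>\frac34\beta\|A\|^2$ of [8]. If it is written with $\alpha=\eta=1$ and $M=I$, condition (3) fails for $\rho\le\beta\|A\|^2$. Condition (7) still holds on that whole range, with $Y=[\frac\beta2A,\ 0]$.

### 4.2. Application to the relaxed Chambolle–Pock method

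Take $\alpha=1$, $M=I$, $Y=0$, $\rho>\beta\|A\|^2$ and $\eta\in(0,2)$. Then $H=Q$ and $\Gamma=cH$ with $c=(2-\eta)/\eta$.

**Proposition 4.2.** *Let $\ker A\ne\{0\}$ and $N\ge1$.*

(i) *Suppose $\eta(2-\eta)(N+1)\beta\|A\|^2\ge\rho$. If $\eta\ge1$ or $N+1\ge1000(2-\eta)/\eta$, then*

$$W_N=\frac\eta{2-\eta}\cdot\frac{N^N}{(N+1)^{N+1}}.\tag{24}$$

(ii) *If $N\ge2$ and $\eta=1/N$, then $W_N$ is strictly larger than the right side of (24).*

**Proof.** (i) The upper bound is Theorem 3.1(iii). For the lower bound, let $t=1/(\eta(2-\eta)(N+1))$, which is less than $1$. Choose a unit vector $y$ such that $\sigma=\|Ay\|$ satisfies $\beta\sigma^2/\rho=t$. Take $\theta=0$, $b=0$ and $\mathcal X=\mathbb Ry$. The plane spanned by $(y;0)$ and $(0;Ay/\sigma)$ is invariant, and $I-T$ acts on it by

$$\eta\begin{bmatrix}0&-\sigma/\rho\\ \beta\sigma&2t\end{bmatrix}.$$

The eigenvalues $z,\bar z$ of this matrix satisfy $|z|^2=\eta^2t$ and $|1-z|^2=N/(N+1)$. Starting from the real or the imaginary part of an eigenvector gives $W_N\ge|z|^2|1-z|^{2N}$, which is (24).

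(ii) Let $y\in\ker A$ be a unit vector. Take $\theta(x)=\rho|\langle y,x\rangle|$, $\mathcal X=\mathbb R^n$, $b=0$ and $w^0=(2y;0)$. Then $v^k=(y/N;0)$ for $0\le k\le N$, so $W_N\ge1/(4N^2)$. The right side of (24) is the reciprocal of $(2N-1)(N+1)(1+1/N)^N$, and this number exceeds $4N^2$. ■

In part (ii) we have $N=(c+1)/2$. The threshold in Theorem 3.1(iii) therefore has the correct order in $c$.

## 5. Concluding remarks

For $2\le\operatorname{rank}A\le n-2$, the asymptotic worst case of GPC is governed by the average of $\Gamma$ over a balanced plane. This average can be far larger than the smallest relative eigenvalue $c$ used in the standard analysis. For the relaxed Chambolle–Pock method with $\rho>\beta\|A\|^2$, $A\neq0$ and $\ker A\ne\{0\}$, we found the worst case exactly for every relaxation in $(0,2)$ and all sufficiently large $N$.

Three questions remain open. The proof of Lemma 3.2 uses compactness, so it does not say how fast $NW_N$ approaches its limit, and this speed may depend on $A$ and the parameters. Outside the rank condition we have proved only the upper bound in Theorem 3.1(ii). Finally, the exact worst case for $c>1$ and $N+1<1000c$ is not determined here, and the number $1000$ has not been optimized.
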